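\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\CB}{\mathrm{B}}
\newcommand{\CW}{\mathrm{W}}
\newcommand{\card}[1]{\lvert #1\rvert}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\mex}{mex}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Proofs of Winner Determination Bounds\\ for (Colored) Arc Kayles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Colored Arc Kayles, two players take turns adding an edge to a matching, and the color of an edge says who may use it. Hanaka, Kiya, Ono, and Yoshiwatari proved that this game and its special cases BW-Arc Kayles and Arc Kayles can be solved in time $O^*(1.4143^{\tau^2+3.17\tau})$, $O^*(1.3161^{\tau^2+4\tau})$, and $O^*(1.1893^{\tau^2+6.34\tau})$, respectively, on graphs of vertex cover number $\tau$. We give a short proof of this theorem. We mark at most $2\tau^2$ vertices so that the winner stays the same if unmarked vertices may be reused. Plain exhaustive search then takes $O^*((2\tau^3)^\tau)$ time and polynomial space. This gives all three bounds, and also the later bound $O^*(2^{O(\tau\log\tau)})$, without counting isomorphism classes and without reduction rules. The same lemma, with a short count, solves uncolored Arc Kayles on trees in time $O^*(2^\tau)$, which implies the bound $O^*(2^{n/2})$ of the same authors for trees of order $n$.

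\medskip\noindent
\textbf{\textit{Keywords---}} Arc Kayles, Combinatorial Game Theory, Parameterized Algorithm, Vertex Cover, Tree.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Arc Kayles, due to Schaefer~\cite{Schaefer}, is a game for two players on an undirected graph. A move deletes the two ends of an edge, and whoever has no move loses. Hanaka, Kiya, Ono, and Yoshiwatari~\cite{HKOY} introduced Colored Arc Kayles, in which black edges are reserved for one player, white edges are reserved for the other, and gray edges are shared. With only gray edges this is Arc Kayles, and with no gray edges it is called BW-Arc Kayles. On grids, these two cases model the domino games Cram and Domineering.

Every move uses up a vertex of any given vertex cover, so a play has at most $\tau$ moves, where $\tau$ is the vertex cover number. The game tree is therefore shallow, and the only obstacle to searching it is the number of moves in a position. In this paper, we show by a direct argument that at most $2\tau^3$ moves need to be told apart.

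\subsection{Related work}
\subsubsection{General graphs}
Winner determination was recently shown to be PSPACE-complete for BW-Arc Kayles by Burke, Leman, and Tennenhouse~\cite{BLT}, and for Arc Kayles by Bonnet~\cite{Bonnet}. Lampis and Mitsou~\cite{LM} solve Arc Kayles in time $O^*(2^{O(\tau^2)})$, where $O^*$ hides factors polynomial in the input size.

The main theorem of~\cite[Theorem~2]{HKOY} gives the running times
\begin{equation}\label{eq:bounds}
O^*(1.4143^{\tau^2+3.17\tau}),\qquad O^*(1.3161^{\tau^2+4\tau}),\qquad O^*(1.1893^{\tau^2+6.34\tau})
\end{equation}
for Colored Arc Kayles, BW-Arc Kayles, and Arc Kayles, respectively. Its proof classifies the vertices outside a cover by their colored neighborhoods, restricts play to representatives by an isomorphism argument, and stores positions in a table. The size of the table is bounded by summing multiset coefficients over the three-way partitions of the cover.

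Hanaka, Kiya, Lampis, Ono, and Yoshiwatari~\cite{HKLOY} improve the time to $O^*(2^{O(\tau\log\tau)})$ through a polynomial kernel.\footnote{Our account of~\cite{HKLOY} is from memory of its conference version and has not been checked against the full text. No proof below depends on it.} They look for a set of vertices outside the cover into which each cover vertex has, for each player, either no usable edge or many. They prove that an edge incident with such a set can be removed without changing the winner, repeat the reduction until the graph is small, and then solve the small instance.

\subsubsection{Trees}
Bodlaender, Kratsch, and Timmer~\cite{BKT} solve Node Kayles, the vertex version of the game, by computing Grundy values of the connected subgraphs that arise in play. In this framework, Arc Kayles on a tree of order $n$ is solved in time $O^*(2^{n/2})$ in~\cite[Theorem~8]{HKOY}. The proof counts rooted subtrees up to isomorphism, by inspecting all trees of order at most four and carrying out an induction with three cases. The bounds $O(1.3831^n)$ and $O^*(2.2361^\tau)$ are obtained in~\cite{HKLOY}.

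\subsection{Our contribution}
We first give a short, self-contained proof of the bounds~\eqref{eq:bounds}. We record of each move only its \emph{trace}, that is, its intersection with a fixed vertex set $K$. For a suitable $K$ with at most $2\tau^2$ vertices, a trace can be played exactly when none of its own vertices has been deleted. Hence the game can be played on the traces alone, and exhaustive search takes $O^*((2\tau^3)^\tau)$ time and polynomial space. The classification, the isomorphisms, the table, and the counting lemma of~\cite{HKOY} are not needed.

The order of growth $2^{O(\tau\log\tau)}$ and the ``none or many'' condition behind our choice of $K$ are due to~\cite{HKLOY}. Our simplification of that proof is to remove the edge-deletion rule, together with its correctness proof and its repeated application. The set $K$ is chosen once and the graph is never reduced. Correctness is a single equality between two sets of moves, so there is no strategy to transfer from one graph to another. One-vertex moves, which our traces include, have been used before: they appear as loops in~\cite{DGH} and as a substitute for pendant edges in~\cite[Lemma~6]{Bonnet}.

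We then use traces to solve uncolored Arc Kayles on trees in time $O^*(2^\tau)$. This implies the $O^*(2^{n/2})$ bound of~\cite{HKOY} with no list of small trees and no isomorphism test. As a bound in $\tau$ it is, to our knowledge, new. As a bound in $n$ it is weaker than that of~\cite{HKLOY}. The proof of the main theorem in Section~\ref{sec:vc} does not use this part.

\section{Preliminaries}
\subsection{Notations and terminology}
Throughout, $G=(V,E)$ is a simple graph of order $n$, and edges are two-element subsets of $V$. We assume $E\neq\emptyset$, as otherwise the player to move loses. For $X\subseteq V$, we write $G[X]$ for the subgraph induced by $X$, and $G-X$ for $G[V\setminus X]$. A \emph{vertex cover} is a vertex set meeting every edge, and $\tau\ge1$ is the least size of one. A minimum vertex cover can be found in $O^*(2^\tau)$ time and polynomial space: for $k=1,2,\dots$, branch to depth $k$ on the two ends of an uncovered edge.

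\subsection{Colored Arc Kayles}
The players are $\CB$ and $\CW$, and $\bar P$ denotes the opponent of $P$. Let $A_P$ be the set of edges that $P$ may use. Thus $A_\CB$ consists of the black and gray edges, and $A_\CW$ of the white and gray edges. Put $N_P(u)=\{v\mid \{u,v\}\in A_P\}$.

We describe a stage of the game by the vertices deleted so far. Accordingly, a \emph{position} is the set $X$ of vertices covered by some matching of $G$. Let $f_P(X)$ be true if $P$, moving next, has a winning strategy on $G-X$. By the rules,
\begin{equation}\label{eq:f}
f_P(X)=\bigvee_{e\in A_P,\ e\cap X=\emptyset}\lnot f_{\bar P}(X\cup e),
\end{equation}
where an empty disjunction is false. Given $G$ and the starting player $P$, the problem is to compute $f_P(\emptyset)$.

\section{FPT algorithm parameterized by vertex cover}\label{sec:vc}
In this section, we prove the bounds~\eqref{eq:bounds}. For a vertex cover $K$, the set of \emph{traces} of player $P$ is
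\[
A_P^K=\{e\cap K\mid e\in A_P\}.
\]
A trace has one or two vertices, and all edges that leave $K$ at a vertex $u$ have the same trace $\{u\}$. In the \emph{trace game}, the players alternately select one of their own traces, disjoint from all traces selected earlier, and a player who cannot do so loses. If $Y\subseteq K$ is the set of vertices already used, then $P$ wins moving next exactly when $g_P(Y)$ is true, where
\begin{equation}\label{eq:g}
g_P(Y)=\bigvee_{t\in A_P^K,\ t\cap Y=\emptyset}\lnot g_{\bar P}(Y\cup t).
\end{equation}
In effect, the vertices outside $K$ may be reused. This makes no difference if they never run out in the original game.

\begin{definition}
A vertex cover $K$ is \emph{safe} if, whenever $u\in K$ and $N_P(u)\setminus K\neq\emptyset$ for a player $P$, no position avoiding $u$ contains all of $N_P(u)\setminus K$.
\end{definition}

\begin{lemma}\label{lem:trace}
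If $K$ is safe, then $f_P(X)=g_P(X\cap K)$ for every position $X$ and player $P$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:moves}
\{e\cap K\mid e\in A_P,\ e\cap X=\emptyset\}=\{t\in A_P^K\mid t\cap X=\emptyset\}.
\end{equation}
The inclusion $\subseteq$ is clear. Let $t$ belong to the right side. If $\card t=2$, take $e=t$. If $t=\{u\}$, then $N_P(u)\setminus K\ne\emptyset$ and $u\notin X$, so safety gives a vertex $v\in N_P(u)\setminus(K\cup X)$; take $e=\{u,v\}$. This proves~\eqref{eq:moves}.

By downward induction on $\card X$, the term of $e$ in~\eqref{eq:f} equals $\lnot g_{\bar P}((X\cap K)\cup(e\cap K))$. By~\eqref{eq:moves}, these are exactly the terms of~\eqref{eq:g} for $Y=X\cap K$.
\end{proof}

\begin{lemma}\label{lem:safe}
A vertex cover $S$ of size $k$ can be extended in polynomial time to a safe vertex cover $K$ with $\card K\le 2k^2$.
\end{lemma}

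\begin{proof}
Start with $K=S$. While some $u\in S$ and player $P$ satisfy $0<\card{N_P(u)\setminus K}<k$, add $N_P(u)$ to $K$. Each of the $2k$ pairs $(u,P)$ is used at most once, so in the end $\card K\le k+2k(k-1)\le 2k^2$.

Suppose now that $u\in K$ and $N_P(u)\setminus K\ne\emptyset$. Then $u\in S$, since $S\subseteq K$ covers every edge, and hence $\card{N_P(u)\setminus K}\ge k$. Each edge of a matching avoiding $u$ has an end in $S\setminus\{u\}$, so such a matching covers at most $k-1$ vertices outside $K$.
\end{proof}

\begin{theorem}\label{thm:vc}
On graphs of vertex cover number $\tau\ge 1$, Colored Arc Kayles can be solved in $O^*((2\tau^3)^\tau)$ time and polynomial space. In particular, Colored Arc Kayles, BW-Arc Kayles, and Arc Kayles can be solved within the respective bounds~\eqref{eq:bounds}.
\end{theorem}

\begin{proof}
Find a minimum vertex cover $S$, extend it to $K$ by Lemma~\ref{lem:safe}, and evaluate $g_P(\emptyset)$ recursively by~\eqref{eq:g}. By Lemma~\ref{lem:trace}, the result is $f_P(\emptyset)$. Every trace has the form $\{u,w\}$ with $u\in S$ and $w\in K$, where $w=u$ is allowed. So the recursion has depth at most $\tau$, and each call has at most $\tau\card K\le2\tau^3$ branches. This gives the stated time and space.

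For each fixed $c>1$, we have $2\tau^3\le c^\tau$ for all but finitely many $\tau$, and so $(2\tau^3)^\tau=O(c^{\tau^2})$. Taking $c=1.1893$ gives all three bounds in~\eqref{eq:bounds}.
\end{proof}

\begin{remark}
A polynomial kernel, first obtained in~\cite{HKLOY}, also follows. Let $S$ be the vertex set of a maximal matching, so that $\card S\le2\tau$, and extend it to $K$ by Lemma~\ref{lem:safe}. Take $G[K]$ and, for each player $P$ and each trace $\{u\}\in A_P^K$, attach to $u$ a new pendant edge of $P$'s color. The new graph has $O(\tau^2)$ vertices and the same traces on $K$. In it, $K$ is again safe, because a pendant vertex can be matched only to its neighbor. By Lemma~\ref{lem:trace}, it has the same winner as $G$.
\end{remark}

\section{Arc Kayles for Trees}\label{sec:trees}
In this section, all edges are gray, and we solve the game on a tree in time $O^*(2^\tau)$.

The \emph{Grundy value} $\sg$ of a finite impartial game is the least nonnegative integer ($\mex$) that is not the Grundy value of a game reachable in one move. We use the Sprague--Grundy theorem~\cite{Grundy,Sprague}: the player to move wins if and only if the Grundy value is nonzero, and the Grundy value of a disjoint sum of games is the bitwise exclusive or ($\oplus$) of their Grundy values. Since~\eqref{eq:moves} is an equality of sets of moves, the induction in Lemma~\ref{lem:trace} also works with $\mex$ in place of the disjunction. Thus Arc Kayles on a graph has the same Grundy value as its trace game on any safe vertex cover.

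Let $T$ be a tree with at least one edge, and fix a minimum vertex cover $S$. A \emph{piece} is a component of $T-X$ with at least one edge, for some position $X$. In particular, $T$ is a piece, and every piece meets $S$.

\begin{definition}
For a piece $C$, let $L(C)$ be the set of leaves of $C$ outside $S$. The \emph{label} of $C$ is the function $\lambda_C\colon S\to\{0,1,2\}$ given by
\[
\lambda_C(u)=
\begin{cases}
0 & \text{if $u$ is not in $C$,}\\
1 & \text{if $u$ is in $C$ and has no neighbor in $L(C)$,}\\
2 & \text{if $u$ is in $C$ and has a neighbor in $L(C)$.}
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:label}
The label of a piece $C$ determines $\sg(C)$.
\end{lemma}

\begin{proof}
Let $Z=\{u\in S\mid\lambda_C(u)\ne0\}$ and $K=V(C)\setminus L(C)$. Then $K\supseteq Z$ is a vertex cover of $C$, and it is safe because a leaf can be matched only to its neighbor. The traces are the edges of $T[K]$ and the sets $\{u\}$ with $\lambda_C(u)=2$. So it suffices to recover $K$ from the label. A vertex of $K\setminus S$ has at least two neighbors in $Z$. Conversely, a vertex of $T$ with two neighbors in $Z$ lies on the path between them, so it is in $C$ and is not a leaf of $C$. Hence $K$ consists of $Z$ and the vertices with at least two neighbors in $Z$.
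\end{proof}

Although a label takes three values, each vertex of $S$ contributes only a factor of two to the number of labels.

\begin{lemma}\label{lem:count}
For each $r\in S$, the pieces containing $r$ have at most $2^\tau$ distinct labels.
\end{lemma}

\begin{proof}
Root $T$ at $r$ and consider only pieces containing $r$. For $u\in S$, let $T_u$ be the subtree formed by $u$ and its descendants, and let $S_u=S\cap V(T_u)$. We show by induction on $\card{S_u}$ that the labels have at most $2^{\card{S_u}}$ distinct restrictions to $S_u$. The case $u=r$ is the lemma.

Let $b$ be the number of restrictions to $S_u\setminus\{u\}$. This set is a disjoint union of zero or more sets $S_w$, so $b\le2^{\card{S_u}-1}$ by induction. A label that is $0$ at $u$ is $0$ on all of $S_u$, by connectivity. Every other restriction to $S_u$ extends one of the $b$ restrictions by the value $1$ or $2$ at $u$. This gives $2b+1$ candidates, and it remains to exclude one of them.

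Suppose that $\lambda_C(u)\neq0$ and that $\lambda_C$ agrees with $\lambda_T$ on $S_u\setminus\{u\}$. Then $C$ contains $S_u$. Any other vertex of $T_u$ has its parent in $S_u$, and either has a child in $S_u$ or is a leaf of $T$, which cannot be deleted without its parent. So $C$ contains all of $T_u$, and the same children of $u$ lie in $L(C)$ as in $L(T)$. The parent of $u$, if any, lies in neither set, since it is $r$ or an inner vertex of the path from $r$ to $u$. Therefore $\lambda_C(u)=\lambda_T(u)$. Thus one of the two extensions of the restriction of $\lambda_T$ to $S_u\setminus\{u\}$ never occurs.
\end{proof}

\begin{theorem}
Arc Kayles on a tree of order $n$ and vertex cover number $\tau$ can be solved in time $O^*(2^\tau)$, and hence in time $O^*(2^{n/2})$.
\end{theorem}

\begin{proof}
Compute $\sg(T)$ by the recursion
\[
\sg(C)=\mex\Bigl\{\,\bigoplus_{D}\sg(D)\Bigm| \{u,v\}\in E(C)\Bigr\},
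\]
where $D$ ranges over the components of $C-\{u,v\}$ that have an edge. These components are again pieces. Store each computed value under the label of its piece, and reuse it when that label appears again; this is correct by Lemma~\ref{lem:label}. Each $D$ has fewer vertices of $S$ than $C$, so a label cannot reappear during its own evaluation. The recursion is therefore expanded at most once per label, at polynomial cost each time, and there are at most $\tau2^\tau$ labels by Lemma~\ref{lem:count}. Finally, the smaller side of the bipartition of $T$ is a vertex cover, so $\tau\le n/2$.
\end{proof}

\end{document}
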